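# The Price of Discarded Eigenvectors: Exact Limits of Attention-Based Graph Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based denoisers often read a noisy graph through some of its eigenvectors. Khalafi et al. (2026) showed that eigenvalue-dependent scores and the softmax both lower the loss of such models. We determine how far any improvement of this kind can go. For their block model with Gaussian noise, we compute the limiting minimum loss over all denoisers that see every eigenvalue, the leading eigenvectors, and the eigenvectors in a prescribed window of the bulk spectrum. The formula holds for two blocks everywhere above the spectral threshold, and for any fixed number $k$ of blocks from three times that threshold onward. It shows that no fixed fraction of the eigenvectors below one suffices for optimal denoising. At high signal-to-noise ratio, the loss exceeds the Bayes loss by the factor $\exp(k\,\mathrm{SV}/4)$, where $\mathrm{SV}$ is the variance carried by the discarded eigenvalues. We then construct a graph convolutional attention network of bounded size that approaches the Bayes loss from $k$ eigenvectors. It beats every model covered by the lower bound, although the spectral diversity of the distribution is negligible.

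## 1 Introduction

Graph diffusion models are built from graph denoisers, and a common denoiser is a transformer whose tokens are the rows of an eigenvector matrix. Khalafi et al. (2026) found two ways to lower the loss of this design. Letting the attention scores depend on the eigenvalues gains an amount they call the spectral diversity of the graph distribution. Their graph convolutional attention (GCA) obtains this gain on large block models by means of graph filters. When the noise is very small, the softmax gains more by correcting the eigenvectors.

Both results compare restricted families of estimators. They leave open what the best model with the same inputs can do, and whether GCA has an advantage that no such model can match.

We answer these questions in three steps. We first (i) allow an arbitrary function of the eigenvalues and of a chosen fraction of the eigenvectors, and compute its minimum loss. We next (ii) derive the cost of discarding the other eigenvectors. Last, we (iii) show that graph filters applied after a softmax avoid this cost.

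Our contributions are the following.

- **C1. An exact lower bound.** Theorem 1 gives the minimum loss for every spectral window. It applies to models of any depth, width and running time, and it is attained.
- **C2. Spectral variance.** Every discarded band strictly increases the loss. At high signal-to-noise ratio, the increase is exponential in the number of blocks times the variance of the discarded eigenvalues (Theorem 2).
- **C3. A separation without spectral diversity.** A GCA network with two filter taps approaches the Bayes loss (Theorem 3), on a distribution where spectral attention gains nothing at leading order (Proposition 1).

### 1.1 Literature review

**Low-rank denoising.** The Bayes loss given the whole matrix is known from Deshpande et al. (2017) and Lelarge and Miolane (2019). Lesieur et al. (2017) evaluate denoised leading eigenvectors, and Montanari and Venkataramanan (2021) analyze message passing started from them. These values are the two endpoints of our formula, and our subject is the range between them. The closest earlier work we know is Monasson and Villamaina (2015), who argue by a replica calculation that bulk eigenvectors are informative in a spiked covariance model.

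**Message passing.** Our estimator adapts orthogonal, or vector, approximate message passing and its conditioning analysis (Ma and Ping, 2017; Rangan et al., 2019; Takeuchi, 2022). Dudeja et al. (2024) use this method for fully observed spiked matrices. Our equations have the form predicted for regression with an orthogonally invariant design (Tulino et al., 2013), which Li et al. (2024) proved at high temperature. Our lower bound uses the area argument of Deshpande et al. (2017). The entropy bound it needs comes from revealing eigenvectors band by band, in the spirit of the sequential measurements of Reeves and Pfister (2019).

**Spectral tokens.** Bechler-Speicher et al. (2026) and Flora et al. (2026) give worst-case limits on the expressivity of truncated spectral encodings. Gabet et al. (2026) show that softmax attention with a residual connection denoises Gaussian mixtures in context. We use that mechanism in Theorem 3.

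## 2 Denoising Graphs from a Window of Eigenvectors

**Problem Setup.** Fix $k\ge2$ and split $n=km$ nodes uniformly at random into $k$ blocks of size $m$. Set $A_{ij}=1$ when $i$ and $j$ share a block, and $A_{ij}=0$ otherwise. We observe
$$\tilde A=A+vW=\tilde U\tilde\Lambda\tilde U^\top .$$
Here $W$ is an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Eigenvalues are in decreasing order and eigenvector signs are uniformly random. The ratio $\theta=m/v$ is fixed as $n\to\infty$. The spectral threshold is $\theta=1$.

**Assumption 1.** Either $k=2$ and $\theta>1$, or $k\ge3$ and $\theta\ge3$.

Let $\mu$ be the semicircle law on $[-2,2]$, and define $\bar\lambda_a$ by $\mu([\bar\lambda_a,2])=a/n$. A *window* $S$ is a finite union of intervals $[u,u')\subset[-2,2)$, possibly empty. Its complement in $[-2,2)$ is $T$. Let $\tilde U_S$ contain the eigenvectors with $a\le k$ or $\bar\lambda_a\in S$, which form a fraction $\mu(S)+o(1)$ of the total. Define
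$$\ell^\star_S=\min_g\ \mathbb E\,\|g(\tilde\Lambda,\tilde U_S)-A\|_F^2 ,$$
where $g$ ranges over all measurable functions.

This class contains every transformer with tokens $\tilde U_S$, with or without spectral attention. It contains the softmax denoiser of Khalafi et al. It also contains a single GCA layer on these tokens, because $\tilde A\tilde U_S$ is determined by $(\tilde\Lambda,\tilde U_S)$. The full window gives the Bayes loss.

### 2.1 Two Scalars Determine the Minimum Loss

Let $x$ be uniform on $\{\sqrt k\,e_1,\dots,\sqrt k\,e_k\}$, and let $y=\gamma x+\sqrt\gamma\,g$ with $g\sim N(0,I_k)$. The posterior mean of $x$ and its normalized error are
$$\phi(y)=\sqrt k\,\mathrm{softmax}(\sqrt k\,y),\qquad M(\gamma)=\frac{\mathbb E\|x-\phi(y)\|^2}{k-1}.$$
Put $D(\lambda)=1+\theta^2-\theta\lambda$. Let $D_S$ equal $D$ on $S$, and on $T$ let it equal the harmonic mean $\mu(T)/\int_T D^{-1}d\mu$.

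**Lemma 1.** Under Assumption 1, the equations
$$M(\gamma)=\int\frac{d\mu}{D_S+c}=\frac1{1+\gamma+c}\tag{1}$$
have exactly one solution with $\gamma,c\ge0$.

We write $M_S$ for the common value in (1). The lemma is proved in Appendix B.1, and the next theorem in Appendices B.2–B.5.

**Theorem 1 (Minimum loss from a window).** Under Assumption 1, for every window $S$,
$$\lim_{n\to\infty}\frac{\ell^\star_S}{n^2}=L(S):=\frac{k-1}{k^2}\,M_S(2-M_S).$$

**Remark 1.** A bulk eigenvector at $\lambda$ overlaps the signal with variance proportional to $1/D(\lambda)$. A denoiser cannot tell the discarded directions apart, so it can use only their average variance. This is the origin of the harmonic mean. For $S=\emptyset$, (1) gives $\gamma=\theta^2-1$. For the full window it gives the known equation $\gamma=\theta^2(1-M(\gamma))$, and we denote the loss by $L_{\rm Bayes}$.

### 2.2 From Spectral Diversity to Spectral Variance

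Define the *discarded spectral variance*
$$\mathrm{SV}(S)=\min_{b\in\mathbb R}\int_T(\lambda-b)^2\,d\mu(\lambda).$$
Spectral diversity concerns variation between graphs, whereas $\mathrm{SV}$ concerns variation within one spectrum. The following result is proved in Appendix B.6.

**Theorem 2 (Price of discarded eigenvectors).** Under Assumption 1:

1. If $S\subsetneq S'$, then $L(S)>L(S')$. In particular, $L(S)>L_{\rm Bayes}$ whenever $\mu(S)<1$.
2. For every window there is one of the same mass and no larger loss whose discarded set is an interval.
3. For fixed $k$ and $S$,
$$\lim_{\theta\to\infty}\frac{L(S)}{L_{\rm Bayes}}=\exp\Big(\frac k4\,\mathrm{SV}(S)\Big).$$
4. Among windows of a given mass, keeping the eigenvalues of largest magnitude minimizes $\mathrm{SV}$. Every window satisfies $\mathrm{SV}(S)\ge\frac{\pi^2}{12}(1-\mu(S))^3$.

**Remark 2.** Khalafi et al. select eigenvectors by eigenvalue magnitude, and parts 3 and 4 show that this rule is optimal as $\theta\to\infty$. Even so, a model that keeps half of all eigenvectors loses a factor of at least $e^{k/40}$ in this limit. To keep the factor bounded in $k$, a model may discard only an $O(k^{-1/3})$ fraction.

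## 3 How Graph Convolution Escapes the Lower Bound

The mechanism of Khalafi et al. gives no leading-order gain in this model. Recall their spectral diversity,
$$\mathrm{SD}=\mathbb E\big\|\mathbb E[\tilde U^\top A\tilde U\mid\tilde\Lambda]-\mathbb E[\tilde U^\top A\tilde U]\big\|_F^2 .$$

**Proposition 1.** For $\theta>1$, $\mathrm{SD}=o(n^2)$.

**Problem Setup.** We consider their attention-only architecture, without layer normalization. The input is a linear embedding of the top $k$ eigenvectors. With $\sigma$ the row-wise softmax, a layer maps
$$F\mapsto F+\sum_h\sigma(Q_hK_h^\top)FW_h,\qquad Q_h=FH_{h,0}+\tilde AFH_{h,1},$$
and the keys have the same form as the queries. The output is a final score matrix, clipped to $[0,1]$.

**Theorem 3.** Under Assumption 1, for every $\delta>0$ there are such networks, with depth, width and number of heads independent of $n$, whose loss is at most $(L_{\rm Bayes}+\delta)n^2$ for all large $n$.

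Both results are proved in Appendices B.7 and B.8. By Theorem 2, GCA therefore gains order $n^2$ over every model restricted to a window with $\mu(S)<1$. The softmax moves the features out of the span of the tokens, and the next filter then acts on eigenvectors that were never supplied.

## 4 Conclusions

We found the exact limit of denoising a block graph from its eigenvalues and any window of its eigenvectors. At high signal-to-noise ratio, the distance to the Bayes loss is governed by the variance of the discarded spectrum. Alternating graph filters with softmax attention closes this distance, which gives GCA an advantage separate from spectral diversity.

## A Limitations and Future Directions

The proofs use the orthogonal invariance of Gaussian noise and do not cover edge flips. The blocks have equal size, $k$ is fixed, and Theorem 2 takes $n\to\infty$ before $\theta\to\infty$. We do not establish the formula for $k\ge3$ and $1<\theta<3$, where we have not shown that (1) has a unique solution. Theorem 3 constructs weights, which may depend on $n$, and makes no claim about training.

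## B Proofs

Let $X\in\mathbb R^{n\times k}$ have $i$-th row $\sqrt k\,e_l^\top$ when node $i$ is in block $l$. Then
$$A=XX^\top/k,\qquad X^\top X=nI,\qquad Y:=\tilde A/v=\tfrac\theta nXX^\top+W .$$
We use the following notation.

- $Y=V\Lambda V^\top$, where $V=\tilde U$ has columns $u_a$ and $\Lambda$ has entries $\lambda_a$. The first $k$ columns form $V_k$, and $V_S=\tilde U_S$.
- $\Xi=V^\top X$ has rows $\xi_a^\top$. Its first $k$ rows form $\Xi_k$.
- $\Pi=I_k-\mathbf 1\mathbf 1^\top/k$, $\rho^2=1-\theta^{-2}$, $\gamma_0=\theta^2-1$ and $w=1/D$. The $\mu$-average of $w$ over $B$ is $w_B$.
- $\langle F,F'\rangle=F^\top F'/n$, and $F\simeq F'$ means $\|F-F'\|_F^2/n\to0$.
- $G$ and its variants are $n\times k$ standard Gaussian matrices.

The map $\phi$ acts row by row. Limits of random quantities are in probability, and constants may depend on $k$, $\theta$ and $S$.

The transform $s(z)=\int(z-\lambda)^{-1}d\mu$ satisfies $s+1/s=z$, which gives $\int w\,d\mu=\theta^{-2}$. By the definition of $D_S$, every continuous $h$ satisfies
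$$\int h(D_S)\,(D_Sw-1)\,d\mu=0.\tag{2}$$

We also use two identities of Guo et al. (2005) and Payaró and Palomar (2009). Let $X$ be any finitely supported signal and $O$ any observation. Let $X_t=tX+\sqrt t\,G$ with independent noise, and let $\Sigma_t$ be the covariance of $\mathrm{vec}\,X$ given $(O,X_t)$. Then
$$\frac d{dt}I(X;X_t\mid O)=\tfrac12\mathbb E\operatorname{tr}\Sigma_t,\qquad \frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\|\Sigma_t\|_F^2.\tag{3}$$
In particular, $i(\gamma):=I(x;y)$ satisfies $i'=\frac{k-1}2M$ and $i(\infty)=\log k$.

### B.1 Proof of Lemma 1

We include a parameter $t\ge0$ for later use. Set
$$\psi_S(c)=\int\frac{d\mu}{D_S+c},\qquad J_S(c)=\frac1{\psi_S(c)}-1-c,\qquad C_t(\gamma)=\frac1{M(\gamma+t)}-1-\gamma .$$
We study the system $\gamma=J_S(c)$, $c=C_t(\gamma)$, which is (1) when $t=0$.

**Monotonicity.** We have $J_S(0)=\gamma_0$ and $J_S\le\theta^2+2\theta$. Also
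$$J_S'=\mathrm{Var}_\mu\big((D_S+c)^{-1}\big)/\psi_S^2\ge0,$$
and $J_S$ is concave because the harmonic mean is concave.

If $p$ is the vector of posterior probabilities, the posterior covariance of $x$ is $\Sigma=k(\operatorname{diag}p-pp^\top)$. For $\gamma>0$ it is nonconstant, has mean $M\Pi$, and has operator norm below $k/2$ almost surely. Hence (3) gives
$$M^2<-M'<\tfrac k2M.\tag{4}$$
So $C_t$ is increasing, and $C_t(\gamma)>t$ for $\gamma>0$ because $M(0)=1$.

**A formula for $M$.** Let $f_l$ be the density of $y$ given $x=\sqrt k\,e_l$. Then $M=k^2\,\mathbb E[p_1p_2]=k\int f_1f_2/\sum_lf_l$. The function $\sqrt{f_1f_2}$ is $e^{-k\gamma/4}$ times the Gaussian density centered midway between the two means. Therefore
$$M(\gamma)=k\,e^{-k\gamma/4}\;\mathbb E\frac1{2\cosh(\zeta\sqrt{k\gamma/2})+Z_\gamma}\le\frac k2e^{-k\gamma/4},\tag{5}$$
where $\zeta=(g_1-g_2)/\sqrt2$ and $Z_\gamma=\sum_{l\ge3}\exp\big(-\frac{k\gamma}2+\sqrt{k\gamma}\,(g_l-\frac{g_1+g_2}2)\big)$.

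We next show that $J_S'(c)\,C_t'(\gamma)<1$ at every solution. Below, $M$ and $M'$ are evaluated at $\gamma+t$.

**Case $k=2$.** Let $\bar\gamma$ be the value of $J(c)$ for the full window. Since $w\mapsto w/(1+cw)$ is concave, Jensen's inequality gives $\gamma\le\bar\gamma$. The relation $s+1/s=z$ at $z=(1+\theta^2+c)/\theta$ gives $\bar\gamma=\theta^2(\bar\gamma+c)/(1+\bar\gamma+c)$. Equivalently, $\bar\gamma-\gamma_0=c/(\bar\gamma+c)$. By concavity,
$$J_S'(c)\le\frac{\gamma-\gamma_0}c\le\frac1{\bar\gamma+c}\le\frac1{\gamma+c}.$$
By (4), $C_t'=-M'/M^2-1<1/M-1=\gamma+c$. The product is less than one.

**Case $k\ge3$, $\theta\ge3$.** The variable $(D_S+c)^{-1}$ has mean $M$ and lies in $[q_-,q_+]$, where $q_\pm=((\theta\mp1)^2+c)^{-1}$. Its variance is at most $(q_+-M)(M-q_-)$. We have $1/q_--1/q_+=4\theta$ and $q_+\le4q_-\le4M$, so
$$J_S'\le q_+q_-\Big(\frac1M-\frac1{q_+}\Big)\Big(\frac1{q_-}-\frac1M\Big)\le16\theta^2M^2 .$$
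With (4), (5) and $\gamma\ge\gamma_0$,
$$J_S'C_t'\le16\theta^2|M'|\le4\theta^2k^2e^{-k(\theta^2-1)/4}\le324\,e^{-6}<1 .$$

**Conclusion.** The function $\gamma-J_S(C_t(\gamma))$ is nonpositive at $\gamma_0$ and positive for large $\gamma$. Its derivative is positive at each zero, so it has exactly one zero. ∎

Denote the solution by $\pi_S(t)=(\gamma,c)$, and put $M_S(t)=M(\gamma+t)$. Since the zero is simple, the implicit function theorem shows that $\pi_S(t)$ is $C^1$ in $t$ and locally Lipschitz in $D_S\in L^1(\mu)$. Moreover, the recursion
$$c_0=0,\qquad\gamma_j=J_S(c_j),\qquad c_{j+1}=C_t(\gamma_j)\tag{6}$$
is nondecreasing and bounded, so it converges to $\pi_S(t)$.

### B.2 The Law of the Eigenvectors

**Lemma 2.** Let $\theta>1$.

1. $X$ and $\Lambda$ are independent. Given both, $V$ has density proportional to $\exp(-\frac12\sum_aD(\lambda_a)\|\xi_a\|^2)$ with respect to Haar measure. Given also $\Xi$, it is Haar subject to $V\Xi=X$.
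2. We have $\lambda_a\to\theta+1/\theta$ for $a\le k$, $\max_{a>k}|\lambda_a-\bar\lambda_a|\to0$, and $\Xi_k^\top\Xi_k/n\to\rho^2I$. For bounded piecewise continuous $h$,
$$\frac1n\sum_{a>k}h(\bar\lambda_a)\,\xi_a\xi_a^\top\to\Big(\int hw\,d\mu\Big)I .$$
3. Let $R$ be the orthogonal polar factor of $\Xi_k$. Then $\sqrt nV_kR=XB_n+GB_n'$, with $G$ independent of $X$, $B_n\to\rho I$ and $B_n'\to\theta^{-1}I$.

*Proof.* The density of $Y$ given $X$ is proportional to $\exp(-\frac n4\operatorname{tr}Y^2+\frac\theta2\sum_a\lambda_a\|\xi_a\|^2)$, and $\sum_a\|\xi_a\|^2=nk$. Its Haar average over $V$ does not depend on $X$. This gives part 1.

By Benaych-Georges and Nadakuditi (2011, Theorem 2.1), the top $k$ eigenvalues tend to $\theta+1/\theta$, while $\lambda_{k+1}\to2$ and $\lambda_n\to-2$. Wigner's theorem then locates the remaining eigenvalues. Orthogonal invariance gives $\langle X,(z-W)^{-1}X\rangle\to s(z)I$ for nonreal $z$. By the resolvent identity,
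$$\langle X,(z-Y)^{-1}X\rangle\to\frac{s(z)}{1-\theta s(z)}\,I .$$
On $[-2,2]$ we have $|1-\theta s|^2=D$, so this limit is the transform of $w\,d\mu+\rho^2\delta_{\theta+1/\theta}$. Part 2 follows.

For part 3, condition on $(X,\Lambda,\Xi)$. The component of $\sqrt nV_kR$ along $X$ is $X\Xi_k^\top R/\sqrt n$. The other component is invariant under rotations fixing $X$, and its normalized Gram matrix tends to $\theta^{-2}I$. We can therefore generate it by projecting $G$ off $X$, orthonormalizing, and multiplying by the square root of its Gram matrix. This gives the stated form. ∎

In particular, the empirical law of the rows of $\sqrt nV_kR$ tends to the law $\nu$ of $\rho x+g/\theta$.

### B.3 An Estimator That Uses Only the Window

Let $\Omega$ be $\Xi_k$ with its entries rounded to integers. It takes $n^{O(1)}$ values. For now the estimator may use $O=(\Lambda,V_S,\Omega)$ and an independent Gaussian observation $X_t$ as in (3). With the parameters (6) and $r_0=0$, define
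$$\hat X_j^{\rm sp}=V_k\Omega\Pi+\sum_{a>k}\frac{u_au_a^\top r_j}{D_S(\bar\lambda_a)+c_j},\qquad y_j=\frac{\hat X_j^{\rm sp}}{\psi_S(c_j)}-r_j,\tag{7}$$
$$\hat X_j=\phi(y_j+X_t),\qquad r_{j+1}=\frac{\hat X_j\Pi}{M(\gamma_j+t)}-y_j.\tag{8}$$
The coefficient in (7) is constant over the discarded indices, and their total projector is $I-V_SV_S^\top$. So no discarded eigenvector is needed.

**Lemma 3.** For each fixed $j$,
$$y_j\simeq(\gamma_jX+\sqrt{\gamma_j}\,G)\Pi,\qquad V^\top r_j\simeq(c_j\Xi+\sqrt{c_j}\,G')\Pi,$$
where $G$ and $G'$ are independent of $(X,\Lambda,\Xi,X_t)$.

*Proof.* List the messages as $r_0,y_0,r_1,y_1,\dots$. They have two types, $r$ and $y$. Call $c_j$ the level of $r_j$ and $\gamma_j$ the level of $y_j$. For a message $z$ of level $\beta$, put $\check z=z-\beta X\Pi$. Messages and levels with index $-1$ are zero. We prove two claims by induction along the list.

(a) There are $G_j,G_j'$, independent of one another and of $(X,\Lambda,\Xi,X_t)$, such that
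$$\check y_j-\check y_{j-1}\simeq\sqrt{\gamma_j-\gamma_{j-1}}\,G_j\Pi,\qquad V^\top(\check r_j-\check r_{j-1})\simeq\sqrt{c_j-c_{j-1}}\,G_j'\Pi .$$

(b) We have $\langle X,\check z\rangle\to0$. For messages $z,z'$ of levels $\beta\le\beta'$, the product $\langle\check z,\check z'\rangle$ tends to $\beta\Pi$ if their types agree, and to $0$ otherwise.

Both claims are trivial for $r_0$. Let $z$ be the latest message, of level $\beta$. The next one has the form $z'=(X\Pi-\Delta)/\epsilon-z$ and level $\beta'=1/\epsilon-1-\beta$. Here $(\Delta,\epsilon)$ is $(X\Pi-\hat X_j^{\rm sp},\psi_S(c_j))$ in step (7), and $(X-\hat X_j,M(\gamma_j+t))$ in step (8).

*The error is orthogonal to the past.* We claim that, for every message $z''$ up to and including $z$,
$$\langle X,\Delta\rangle\to\epsilon\Pi,\qquad\langle\Delta,\Delta\rangle\to\epsilon\Pi,\qquad\langle z'',\Delta\rangle\to0.\tag{9}$$
In step (8), claim (a) makes the increments of $y_0,\dots,y_j$ independent Gaussian observations of each row of $X\Pi$. In this row model, $\phi(y_j+X_t)$ is the posterior mean given all these observations and $X_t$. Each earlier message is a Lipschitz row-wise function of the same observations. The law of large numbers and the orthogonality of conditional expectation give (9).

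In step (7), the first $k$ rows of $V^\top\Delta$ are bounded. By (a), up to $\simeq$, row $a>k$ of $V^\top r_l$ is $\Pi(c_l\xi_a+b_a(c_l))$, where the $b_a$ are independent standard Brownian motions. The same row of $V^\top\Delta$ is
$$\Pi\,\frac{D_S(\bar\lambda_a)\,\xi_a-b_a(c_j)}{D_S(\bar\lambda_a)+c_j}.$$
On these rows, each earlier message equals $h(D_S(\bar\lambda_a))$ times the row of some $V^\top r_l$ with $l\le j$. By Lemma 2, the three limits in (9) are $\Pi$ times
$$\int\frac{D_Sw}{D_S+c_j}\,d\mu,\qquad\int\frac{D_S^2w+c_j}{(D_S+c_j)^2}\,d\mu,\qquad c_l\int\frac{h(D_S)(D_Sw-1)}{D_S+c_j}\,d\mu .$$
By (2), these equal $\epsilon$, $\epsilon$ and $0$.

*Claim (b).* We have $\check z'=X\Pi-\Delta/\epsilon-\check z$. From (9), $\langle X,\check z'\rangle\to0$ and $\langle\check z,\Delta\rangle\to-\beta\epsilon\Pi$. Expanding the square gives $\langle\check z',\check z'\rangle\to\beta'\Pi$. For an earlier message $z''$ of level $\beta''$,
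$$\lim\langle\check z'',\check z'\rangle=\lim\langle z'',\check z'\rangle=\beta''\Pi-\lim\langle\check z'',\check z\rangle .$$
This is $0$ when $z''$ has the type of $z$, and $\beta''\Pi$ when it has the type of $z'$.

*Claim (a).* We expose $V$ gradually, starting from $(X,\Lambda,\Xi,X_t)$. At every stage $V$ is Haar subject to its values on boundedly many vectors. Let $N$ be the new increment, written in the eigenbasis in step (7) and in the node basis in step (8). By (a), $N$ is $\simeq$ to a function of the exposed variables. By (b), it is asymptotically orthogonal to the signal and to all earlier increments. Also $\langle N,N\rangle\to d\,\Pi$, where $d\ge0$ is the increase in level.

If $d=0$, claim (a) holds and we expose nothing. Otherwise, Gram–Schmidt changes $N$ by $o(\sqrt n)$ and makes it measurable, exactly orthogonal to the exposed directions, and of Gram matrix $nd\,\Pi$. We expose its image under $V$ in step (7), or under $V^\top$ in step (8). That image is a uniformly rotated frame in a subspace of bounded codimension. It can be generated by projecting and orthonormalizing a fresh Gaussian matrix $G$, so it is $\simeq\sqrt d\,G\Pi$. This proves (a), and summing the increments proves the lemma. ∎

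Write $M=M(\gamma_j+t)$. By Lemma 3, both $\langle X,\hat X_j\rangle$ and $\langle\hat X_j,\hat X_j\rangle$ tend to $I-M\Pi$. The rows of $\hat X_j$ are bounded, so
$$\frac{\mathbb E\|X-\hat X_j\|_F^2}n\to(k-1)M,\qquad\frac{\mathbb E\|A-\hat X_j\hat X_j^\top/k\|_F^2}{n^2}\to\frac{k-1}{k^2}M(2-M).\tag{10}$$

### B.4 The Entropy Left by the Window

**Lemma 4.** $\displaystyle\liminf_n\frac1nH(X\mid\Lambda,V_S)\ge\frac{k-1}2\int_0^\infty M_S(t)\,dt$.

*Proof.* Define
$$\mathcal I_S(\gamma,c;t)=i(\gamma+t)+\frac{k-1}2\int\log\frac{D_S+c}{1+\gamma+c}\,d\mu .$$
The point $\pi_S(t)$ is critical in $(\gamma,c)$, so $\frac d{dt}\mathcal I_S(\pi_S(t);t)=\frac{k-1}2M_S(t)$. As $t\to\infty$, we have $c\to\infty$ while $\gamma$ stays bounded, and hence $\mathcal I_S\to\log k$. With $\pi_S=\pi_S(0)$, the right side of the lemma therefore equals $\log k-\mathcal I_S(\pi_S;0)$.

Let $p$ denote densities with respect to Haar measure and its conditional laws. There are $k^ne^{o(n)}$ labelings, so Bayes' rule gives
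$$-\log\mathbb P(X\mid\Lambda,V_S)=n\log k-\log p(V_S\mid X,\Lambda)+\log p(V_S\mid\Lambda)+o(n).\tag{11}$$
We write $p\gtrsim e^{nb}$ if $\mathbb P(p\ge e^{n(b-\delta)})\to1$ for every $\delta>0$, and define $\lesssim$ in the same way. If an event $E$ has conditional Haar probability at most $e^{-nb}$, then
$$\mathbb P\big(p<e^{n(b-\delta)}\big)\le\mathbb P(E^c)+e^{-n\delta}.\tag{12}$$

We need two formulas from Eaton (1989, Chapter 7). Let $Z$ be a $q\times k$ block of a Haar matrix in $O(N)$, with $k\le q\le N-k$. On the set $Z^\top Z\prec I$, the densities of $Z$ and of $\mathsf B=Z^\top Z$ are
$$\frac{\Gamma_k(\frac N2)\det(I-Z^\top Z)^{\frac{N-q-k-1}2}}{\pi^{qk/2}\,\Gamma_k(\frac{N-q}2)},\qquad\frac{\Gamma_k(\frac N2)\det(\mathsf B)^{\frac{q-k-1}2}\det(I-\mathsf B)^{\frac{N-q-k-1}2}}{\Gamma_k(\frac q2)\,\Gamma_k(\frac{N-q}2)},\tag{13}$$
where $\Gamma_k$ is the multivariate gamma function.

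**Step 1: revealing one band.** Suppose $(\Lambda,V_{S'})$ has been revealed, and let $T'$ be the complement of $S'$. We next reveal the eigenvectors in an interval $B\subset T'$. Run (7)–(8) with window $S'$ and $t=0$. For $j\ge1$, put $F=X(I-\Pi)+r_j/c_j$. The matrix $X(I-\Pi)$ is deterministic, so $F$ depends only on $V_{S'}$ and $\Omega$.

Let $P_B$ project onto the eigenvectors with $a>k$ and $\bar\lambda_a\in B$. Lemmas 2 and 3 give
$$\langle F,P_BF\rangle\to\mu(B)\,(w_BI+\Pi/c_j),$$
and the same holds with $T'$ in place of $B$. Hence
$$\mathsf B=(F^\top P_{T'}F)^{-1/2}(F^\top P_BF)(F^\top P_{T'}F)^{-1/2}$$
has a deterministic limit.

Under the conditional Haar law, for each fixed value of $\Omega$ for which it is defined, $\mathsf B$ has the second density in (13), with $q/n\to\mu(B)$ and $N/n\to\mu(T')$. By Stirling's formula, this density at the limit point is $e^{-nb(c_j)+o(n)}$, where
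$$b(c)=\Phi_c(T')-\Phi_c(B)-\Phi_c(T'\setminus B),\qquad\Phi_c(B)=\tfrac12\mu(B)\log\det(w_BI+\Pi/c).$$
Apply (12) to the event that $\mathsf B$ is near this point for at least one of the $n^{O(1)}$ values of $\Omega$. Shrink the neighborhood, then let $j\to\infty$. We find that the conditional density of the band is $\gtrsim e^{nb(c)}$, where $c$ is the second coordinate of $\pi_{S'}$.

If we also condition on $X$, we may take $F=X$ and obtain $e^{nb(\infty)}$. If $B=T'$, then $b=0$, and both bounds follow from (12) with $E$ the whole space.

**Step 2: the density given $X$.** We show that
$$p(V_S\mid X,\Lambda)\lesssim\exp\Big(\frac{nk}2\int\log D_S\,d\mu\Big).\tag{14}$$
First take the full window. Since $D(\theta+1/\theta)=0$, the terms $a\le k$ in the exponent of Lemma 2 are $o(n)$, uniformly in $V$. At the observed $V$, the other terms sum to $-nk/2+o(n)$.

It remains to bound the normalizing constant from below. Use (13) with $N=n$ and $q=n-k$, where the determinant has exponent $-1/2$. Under Haar measure, $(\xi_a)_{a>k}$ then has density at least $(2\pi e)^{-nk/2}e^{o(n)}$ on the set $\sum_{a>k}\xi_a\xi_a^\top\prec nI$. Independent vectors $\xi_a\sim N(0,w(\lambda_a)I)$ fall in this set with probability tending to one, because $\int w\,d\mu<1$. So the normalizing constant is at least $e^{-nk/2+o(n)}\prod_{a>k}D(\lambda_a)^{-k/2}$. This proves (14) for the full window.

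For general $S$, split $T$ into short intervals $B_l$ and apply Step 1 conditionally on $X$. The exponents telescope to $\Phi_\infty(T)-\sum_l\Phi_\infty(B_l)$. Refining the partition gives
$$p(V\mid V_S,X,\Lambda)\gtrsim\exp\Big(\frac{nk}2\int(\log D-\log D_S)\,d\mu\Big).$$
Dividing the full density by this one proves (14).

**Step 3: the density without $X$.** Put $\mathcal K_S(\pi)=\frac k2\int\log D_S\,d\mu-\mathcal I_S(\pi;0)$. We show that
$$p(V_S\mid\Lambda)\gtrsim\exp\big(n\,\mathcal K_S(\pi_S)\big).\tag{15}$$
We begin with $S=\emptyset$. Let $E$ be the event that the empirical row law of $\sqrt nV_k$ is within $\delta$ of an orthogonal image of $\nu$, in the bounded Lipschitz metric. By Lemma 2, $\mathbb P(E)\to1$.

Under Haar measure we can write $G=\sqrt nV_k\langle G,G\rangle^{1/2}$ with independent factors, the second tending to $I$. So the Haar probability of $E$ is at most twice the probability of the same event for $G$, with $2\delta$ in place of $\delta$. By Sanov's theorem, as $\delta\to0$ the exponential rate is at least
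$$\mathrm{KL}\big(\nu\,\|\,N(0,I_k)\big)=\tfrac k2\log\theta^2-i(\gamma_0)=\mathcal K_\emptyset(\pi_\emptyset).$$
The first equality holds because $\nu$ has second moment $k$ and differential entropy $i(\gamma_0)+\frac k2\log(2\pi e/\theta^2)$. Now (12) gives (15) for $S=\emptyset$.

For general $S$, reveal it from left to right in intervals $B_l$ of length at most $\eta$. Let $S_0=\emptyset$ and $S_{l+1}=S_l\cup B_l$. Note that
$$\log\det(D^{-1}I+\Pi/c)=-k\log D+(k-1)\log(D+c)-(k-1)\log c .$$
Also $D=1/w_{B_l}+O(\eta)$ on $B_l$. So the exponent from Step 1 for $B_l$ is
$$\mathcal K_{S_{l+1}}(\pi_{S_l})-\mathcal K_{S_l}(\pi_{S_l})+O(\eta\,\mu(B_l)).\tag{16}$$
The identity $\mu(T'\setminus B)(w_{T'\setminus B}-w_{T'})=\mu(B)(w_{T'}-w_B)$ shows that $\|D_{S_{l+1}}-D_{S_l}\|_{L^1(\mu)}=O(\mu(B_l))$. All the $S_l$ lie on the compact path $u\mapsto S\cap[-2,u)$, so $|\pi_{S_{l+1}}-\pi_{S_l}|=O(\mu(B_l))$ uniformly.

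Since $\pi_{S_{l+1}}$ is a critical point of $\mathcal K_{S_{l+1}}$, substituting it in the first term of (16) costs $O(\mu(B_l)^2)$. The exponents now telescope, with total error $O(\eta)$. Letting $\eta\to0$ proves (15).

**Conclusion.** By (14) and (15), for every $\delta>0$ the left side of (11) is at least $n(\log k-\mathcal I_S(\pi_S;0)-\delta)$ with probability tending to one. It is always nonnegative, and its expectation is $H(X\mid\Lambda,V_S)$. ∎

### B.5 Proof of Theorem 1

**Upper bound.** Take $t=0$ and let $j\to\infty$ in (10). It remains to remove the use of $\Omega$. Choose $\hat R\in O(k)$ so that the empirical row law of $\sqrt nV_k\hat R$ is closest to $\nu$. By Gaussian deconvolution, the only orthogonal maps preserving $\nu$ are permutation matrices. Lemma 2 and compactness then show that $R^\top\hat R$ is within $o(1)$ of a permutation matrix.

Replace $\Omega=\rho\sqrt nR+o(\sqrt n)$ by $\rho\sqrt n\hat R$. The iteration is Lipschitz in $\Omega$ and commutes with column permutations, which leave $\hat X_j\hat X_j^\top$ unchanged. So the limiting loss is the same.

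**Lower bound.** Let $\bar X_t=\mathbb E[X\mid O,X_t]$, and set
$$f_n(t)=\tfrac1n\mathbb E\|X-\bar X_t\|_F^2,\qquad f(t)=(k-1)M_S(t).$$
By (10), $\limsup f_n\le f$ pointwise. The estimator $\phi(X_t)$ gives $f_n(t)\le(k-1)M(t)$, which is integrable. Hence $\int(f_n-f)_+\to0$. On the other hand, (3) gives
$$\frac n2\int_0^\infty f_n\,dt=H(X\mid O)\ge H(X\mid\Lambda,V_S)-O(\log n).$$
By Lemma 4, $\liminf\int(f_n-f)\ge0$. Thus $f_n\to f$ in $L^1$.

The second identity in (3) gives $\int_0^\infty\mathbb E\|\Sigma_t\|_F^2\,dt\le nk$. So every subsequence has a further subsequence along which, for almost every $t$, both $f_n(t)\to f(t)$ and $\mathbb E\|\Sigma_t\|_F^2=o(n^2)$. Fix such a $t$.

The matrix $\mathbb E[XX^\top\mid O,X_t]-\bar X_t\bar X_t^\top$ is a sum of $k$ blocks of $\Sigma_t$, so its expected squared norm is $o(n^2)$. By Pythagoras' theorem and (10),
$$\tfrac1n\mathbb E\|\bar X_t-\hat X_j\|_F^2\to(k-1)\big(M(\gamma_j+t)-M_S(t)\big),$$
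and the right side vanishes as $j\to\infty$. All rows are bounded, so the second limit in (10) transfers to the posterior mean:
$$\frac1{n^2}\mathbb E\big\|A-\mathbb E[A\mid O,X_t]\big\|_F^2\to\frac{k-1}{k^2}M_S(t)\big(2-M_S(t)\big).$$
The left side is at most $\ell_S^\star/n^2$. Letting $t\to0$ completes the proof. ∎

### B.6 Proof of Theorem 2

Let $(\gamma,c)=\pi_S$ and $h(w)=w/(1+cw)$. By Appendix B.1, if $\psi_{S'}(c)\le\psi_S(c)$, then the solution for $S'$ has first coordinate at least $\gamma$. Hence $L(S')\le L(S)$, and strict inequality carries over.

**Part 1.** The function $1/D_S$ is obtained by averaging $1/D_{S'}$ over $T$, where the latter is nonconstant. Since $h$ is strictly concave, $\psi_{S'}(c)<\psi_S(c)$.

**Part 2.** The excess of $\psi_S(c)$ over its value for the full window is
$$\min_{b>0}\int_T\big[h(b)+h'(b)(w-b)-h(w)\big]\,d\mu .$$
Fix the minimizing $b$ and replace $T$ by a sublevel set of the integrand with the same mass. This cannot increase the excess. The new set is an interval, because the integrand is strictly convex in $w$ and $w$ is increasing in $\lambda$.

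**Part 3.** By (1), $1+\gamma+c$ is the harmonic mean of $D_S+c$. It differs from the arithmetic mean by $O(\theta^2/c)$, and (5) shows that $c$ grows exponentially in $\theta^2$. Thus $\gamma=\int D_S\,d\mu-1+o(1)$.

A second-order expansion shows that the arithmetic mean of $D$ on $T$ exceeds its harmonic mean there by $\mathrm{Var}_\mu(\lambda\mid T)+O(1/\theta)$. Since $\int D\,d\mu=1+\theta^2$,
$$\gamma=\theta^2-\mathrm{SV}(S)+o(1).$$
In (5), $Z_\gamma$ is independent of $\zeta$ and tends to zero almost surely. Substituting $u=\zeta\sqrt{k\gamma/2}$ and using dominated convergence gives $M(\gamma)\sim a_k\gamma^{-1/2}e^{-k\gamma/4}$ for some $a_k>0$. The claimed ratio follows.

**Part 4.** For fixed $b$ and fixed mass, $\int_T(\lambda-b)^2d\mu$ is smallest on a set of the form $\{|\lambda-b|\le r\}$. The law $\mu$ is symmetric and unimodal, so $|\lambda-b|$ stochastically dominates $|\lambda|$. Hence $b=0$ is best.

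Finally, the density of $\mu$ is at most $1/\pi$. A set of mass $\tau$ therefore has second moment at least $\int_{-\pi\tau/2}^{\pi\tau/2}u^2\,du/\pi=\pi^2\tau^3/12$ about any point. ∎

### B.7 Proof of Proposition 1

We have $\tilde U^\top A\tilde U=\Xi\Xi^\top/k$. Because the eigenvector signs are random, its conditional mean given $\Lambda$ is diagonal, with entries $\mathbb E[\|\xi_a\|^2\mid\Lambda]/k$. For $a\le k$, Lemma 2 gives $\|\xi_a\|^2/n\to\rho^2$. Since $w\,d\mu$ has no atoms, $\max_{a>k}\|\xi_a\|^2/n\to0$, and so $\sum_{a>k}\|\xi_a\|^4/n^2\to0$. These ratios are bounded. By Jensen's inequality, the conditional mean is therefore within $o(n)$ of a deterministic matrix in $L^2$. ∎

### B.8 Proof of Theorem 3

We simulate (7)–(8) with the full window and $t=0$. By (10), a fixed number of rounds brings the loss within $\delta/2$ of $L_{\rm Bayes}$.

The features are stored in blocks of $k$ columns, and each result is written to a fresh block. Every weight matrix consists of blocks that are multiples of $I_k$, so a head can read any linear combination of stored blocks. The output is then invariant under an orthogonal change of basis of the tokens. We may thus assume that the input is $F_0=\sqrt nV_kR$.

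A head whose keys and values are both $K$ maps a query row $q$ to $\nabla\kappa_n(q)$, where
$$\kappa_n(q)=\log\frac1n\sum_ie^{q^\top K_i}.$$

**Linear steps.** Two heads compute $(\nabla\kappa_n(\epsilon q)-\nabla\kappa_n(0))/\epsilon$. As $\epsilon\to0$, this tends locally uniformly to $\mathrm{Cov}(K)\,q$, where $\mathrm{Cov}$ is the empirical covariance of the rows. For fixed $n$ the clipped loss converges as well. We may therefore treat $Q\mapsto Q\,\mathrm{Cov}(K)$ as exact.

By Lemma 2, $\mathrm{Cov}(F_0)\to\theta^{-2}I+\rho^2\Pi$. The network first computes
$$K_0=\rho^{-2}F_0\big(\mathrm{Cov}(F_0)-\theta^{-2}I\big)=X\tilde B_n+G\tilde B_n',$$
where $\tilde B_n\to\rho\Pi$ and $\tilde B_n'\to\Pi/\theta$. Then $\mathrm{Cov}(K_0)\to\Pi$ and $\rho K_0\simeq V_k\Omega\Pi$. With keys $K_0$ and the two-tap query $Q=YF$, one layer writes a block $\simeq YF\Pi$. Boundedly many layers can thus apply any fixed polynomial in $Y$ to a message.

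By Lemma 2, the sum in (7) is $\simeq\chi(Y)r_j$, where $\chi=1/(D+c_j)$ near $[-2,2]$ and $\chi=0$ near $\theta+1/\theta$. By Weierstrass' theorem, a polynomial approximates $\chi$ on these disjoint compact neighborhoods to any accuracy $\eta$.

**Softmax steps.** With keys $K_0$, the law of large numbers and convexity give, locally uniformly in $q$,
$$\nabla\kappa_n(q)\to\nabla\kappa(q):=\rho\,\Pi\phi(\rho q)+\theta^{-2}\Pi q .$$
So the query $y_j/\rho$ yields $\rho\,\hat X_j\Pi$ once we subtract $y_j/(\rho\theta^2)$.

We must also control large queries. With probability tending to one, $\frac1n\sum_ie^{\|K_{0,i}\|^2/8}\le C$. Then $-C\|q\|\le\kappa_n(q)\le C+2\|q\|^2$, and convexity gives $\|\nabla\kappa_n(q)\|\le C(1+\|q\|)$.

Let $Q$ be the computed query, and let $Q^0$ be the Gaussian approximation of $y_j/\rho$ from Lemma 3. For every $b>0$, their rows satisfy
$$\|q_i\|\,\mathbf 1\{\|q_i\|>2b\}\le2\|q_i-q_i^0\|+2\|q_i^0\|\,\mathbf 1\{\|q_i^0\|>b\}.$$
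Letting $b\to\infty$ after $n\to\infty$ gives
$$\|\nabla\kappa_n(Q)-\nabla\kappa(Q^0)\|_F\le C\|Q-Q^0\|_F+o(\sqrt n).$$

**Output.** Over the fixed number of rounds, the errors total $O(\eta\sqrt n)+o(\sqrt n)$. A uniform head on $F_0$ returns $\rho\mathbf 1^\top/\sqrt k+o(1)$ in each row, which supplies the constant part $\hat X_j(I-\Pi)$. The final scores therefore equal $\hat X_j\hat X_j^\top/k$ up to $O(\eta n)+o(n)$ in Frobenius norm. Clipping cannot increase the error and bounds the loss by $n^2$, so the estimate also holds in expectation. Taking $\eta$ small completes the proof. ∎
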